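# Exact Convergence Exponents of Neural Actor-Critic with a Projected Multilevel Critic in Average Reward Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Satheesh, Barman, Mondal and Aggarwal (2026) state a $\tilde O(T^{-1/4})$ rate for a primal-dual natural actor-critic method in average reward constrained MDPs. Its neural critic is trained by Multi-Level Monte Carlo (MLMC) and projected onto a ball. They ask whether better control of the critic's bias can give the optimal rate. We determine the best worst-case rate of their method, run with a state-value critic, over its step sizes, loop lengths, truncation level and radius. The rate is $T^{-1/4+o(1)}$ if the critic's target may lie on the boundary of the ball. With a larger ball it is $T^{-1/3+o(1)}$ at their truncation level and $T^{-3/7+o(1)}$ at the best one. The lower bounds use two states, two actions and no approximation error. Data dropping, which MLMC was meant to replace, attains $T^{-1/2+o(1)}$ in the same algorithm.

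## 1 Introduction

Constrained Markov Decision Processes (CMDPs) model agents that maximize reward subject to a long-run constraint. Primal-dual actor-critic methods solve them by alternating policy evaluation with updates of the policy and a Lagrange multiplier. With a linear critic, they reach the rate $\tilde O(T^{-1/2})$ from $T$ samples (Xu et al., 2025).

Satheesh et al. (2026) extend this approach to neural critics with the algorithm PDNAC-NC. It uses MLMC to handle Markovian sampling and a projection to keep the network in the Neural Tangent Kernel (NTK) regime. They attribute their slower rate to the difficulty of bounding the bias of a projected iterate. Naskar and Aggarwal (2026) obtain $\tilde O(T^{-1/2})$ with a different critic that has a second MLMC layer. Neither paper shows that the original algorithm needs to be changed. This leads to the following question.

> *What is the best rate that PDNAC-NC can attain, however it is tuned and analyzed?*

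**Table 1.** Rates for the optimality gap and constraint violation, up to approximation errors and factors $T^{o(1)}$.

| Reference | Critic | Upper bound | Lower bound for the method |
|---|---|---|---|
| Xu et al. (2025) | Linear, MLMC, unprojected | $T^{-1/2}$ | |
| Satheesh et al. (2026) | Neural, MLMC, projected | $T^{-1/4}$ | |
| Naskar and Aggarwal (2026) | Neural, two MLMC layers | $T^{-1/2}$ | |
| **Theorem 4(a)** | PDNAC-NC, tight ball | $T^{-1/4}$ | $T^{-1/4}$ |
| **Theorem 4(b)** | PDNAC-NC, best ball, $T_{\max}=T$ | $T^{-1/3}$ | $T^{-1/3}$ |
| **Theorem 4(c)** | PDNAC-NC, best ball and $T_{\max}$ | $T^{-3/7}$ | $T^{-3/7}$ |
| **Theorem 4(d)** | Neural, data dropping, projected | $T^{-1/2}$ | |

### 1.1 Challenges and Contributions

The first challenge is to show that the projection matters even when the target is far inside the ball. An MLMC increment exceeds $y$ with probability of order $y^{-2}$, for $y$ up to $\sqrt{T_{\max}}$. With critic step size $\gamma$ and $T_{\max}\gg\gamma^{-2}$, single steps therefore leave the ball. We prove that clipping them leaves a bias of order $\gamma$. A smaller $T_{\max}$ avoids clipping but leaves a Markovian bias of order $\gamma/T_{\max}$. With $H$ inner steps, the smallest possible bias is thus about $H^{-3}$.

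The second challenge is to rule out long inner loops. We prove that $K$ outer steps incur error $\tilde\Omega(K^{-1/2})$ for every admissible pair of primal and dual step sizes. The error measures are signed averages, so oscillation alone does not imply this. We show that the oscillation is absorbed mainly at the boundary $\lambda=0$, where it causes a loss of one sign.

Balancing $H^{-3}$ against $K^{-1/2}$ under $KH\le T$ gives the exponent $3/7$. We prove matching upper bounds in each regime.

## 2 Related Works

**Neural Actor-Critic and MLMC.** MLMC debiasing (Blanchet and Glynn, 2015) was applied to Markovian optimization by Dorfman and Levy (2022). Asi et al. (2021) note that such estimators are heavy-tailed. Ganesh et al. (2025) combine data dropping with a bias bound for a neural critic in discounted, unconstrained problems. Our upper bounds follow their strategy and the primal-dual analysis of Xu et al. (2025). Our bound on the projection's displacement is a second-moment argument of the kind Kingman (1962) used for queues.

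**Bias of Stochastic Approximation.** Markovian noise causes a bias proportional to the step size (Huo, Chen and Xie, 2022; Allmeier and Gast, 2024). Lemma 2(c) measures how much of it survives MLMC. For single-sample updates, Huo et al. (2024) show that projection adds only a bias of order $\gamma^2$, up to mixing factors. Lemma 2(b) shows that this fails under MLMC.

**Constrained MDPs.** Ding et al. (2022) prove $O(K^{-1/2})$ upper bounds for primal-dual natural policy gradient. Simultaneous updates are known to spiral outward in zero-sum games (Bailey and Piliouras, 2018). Theorem 3 turns this effect into a lower bound on signed averages, with noise and unequal step sizes.

## 3 Formulation

Consider an ergodic CMDP with reward $r\in[0,1]$ and cost $c\in[-1,1]$. For $g\in\{r,c\}$ and a policy $\pi_\theta$, $\theta\in\Theta\subseteq\mathbb R^d$, write $J_g(\theta)$, $V_g^\theta$ and $A_g^\theta$ for the average value, differential value function and advantage. Let $d^\theta$ be the stationary distribution and $F(\theta)$ the Fisher matrix. Let $\pi^*$ maximize $J_r$ subject to $J_c\ge0$ over all stationary policies, with value $J_r^*$.

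For a sequence indexed by outer steps, put $\mathrm{av}[X]=K^{-1}\sum_{k<K}\mathbb EX_k$. The performance measures are those of Satheesh et al.:
$$\mathrm{Gap}=\mathrm{av}[J_r^*-J_r(\theta)],\qquad \mathrm{Vio}=\mathrm{av}[-J_c(\theta)],\qquad \mathrm{Err}=\max\{\mathrm{Gap},\mathrm{Vio}\}.$$

Throughout, $T$ is large and $\ell=\log T$. The symbols $C$, $\lesssim$, $\gtrsim$ and $\asymp$ involve constants independent of $T$, the tuning and the instance. They may depend on fixed auxiliary exponents $\nu$ and $p$.

## 4 Algorithm

The algorithm follows one trajectory of transitions $z=(s,a,s')$, cut into blocks. Let $M$ be $T_{\max}$ rounded down to a power of two. For each block, draw $j\ge1$ with probability $2^{-j}$ and put $n=2^{j-1}$. The block has length $2n$ if $2n\le M$, and length one otherwise. The MLMC estimate of a function $U$ is
$$\mathsf M[U]=U(z_0)+\mathbf 1\{2n\le M\}\Big(\sum_{t=n}^{2n-1}U(z_t)-\sum_{t=0}^{n-1}U(z_t)\Big).\tag{1}$$
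The last transition of a block always has coefficient one in (1).

### 4.1 Neural Critic Estimation

Let $f(s;x)$ be the network output when its weights are displaced by $x$ from initialization. Put $\psi(s)=\nabla_xf(s;0)$ and
$$\hat A_g(z)=g(s,a)-\eta+f(s';x)-f(s;x).$$
In epoch $k$, the critic starts from $(\eta_0,x_0)=0$ and runs $H$ blocks under $\pi_{\theta_k}$:
$$\eta_{h+1}=\eta_h+c_\gamma\gamma\,\mathsf M_h[g-\eta_h],\qquad x_{h+1}=\Pi_R\big(x_h+\gamma\,\mathsf M_h[\hat A_g\,\psi(s)]\big).\tag{2}$$
Here $\Pi_R$ projects onto the ball of radius $R$. The *linearized critic* is (2) with $f(s;x)$ replaced by $\psi(s)^\top x$.

### 4.2 Natural Policy Gradient Estimation

With the final critic held fixed and $\omega_{g,0}=0$, the algorithm runs $H$ further blocks:
$$\omega_{g,h+1}=\omega_{g,h}+\gamma\,\mathsf M_h\big[(\hat A_g-\omega_{g,h}^\top\nabla\log\pi_{\theta_k})\nabla\log\pi_{\theta_k}\big].\tag{3}$$
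Reward and cost use the same blocks. Let $\omega_k=\omega_{r,H}+\lambda_k\omega_{c,H}$, and let $\eta_c^k$ be the final cost average. Starting from $\lambda_0=0$,
$$\theta_{k+1}=\mathcal P_\Theta(\theta_k+\alpha\omega_k),\qquad\lambda_{k+1}=\mathcal P_{[0,2/\delta]}(\lambda_k-\beta\eta_c^k).\tag{4}$$

### 4.3 Conventions and Admissible Tunings

We fix three points in the original description.

**State features.** Satheesh et al. estimate the advantage by $g-\eta+Q(s',a')-Q(s,a)$. If the critic is the true action-value function and $\eta=J_g$, this has conditional mean zero by the Bellman equation. It is a valid advantage estimate when the critic represents $V$, as in Xu et al. (2025). We therefore use features that depend only on the state, and measure approximation error against $V$. For such features, their estimate and that of Naskar and Aggarwal both equal $\hat A_g$.

**Staying in $\Theta$.** Their analysis needs $\theta_k\in\Theta$, which $\mathcal P_\Theta$ enforces. Taking $\Theta=\mathbb R^d$ is not a useful alternative, because the standard assumptions then force all policies to have nearly equal value (arXiv:2612.38297).

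**Normalization.** We use the usual NTK scaling, in which $\|\psi\|$ has order one, and subtract the initial output.

Fix sufficiently large constants $c_\gamma$ and $c_0$, and let $B$ be the norm bound in Assumption 3. A tuning is *admissible* if
$$KH\le T,\qquad 0<\alpha,\beta\le\ell^{-1},\qquad c_0\ell/H\le\gamma\le\ell^{-11},\qquad \ell\le M\le T,\qquad B\le R\le\ell .$$
Up to constant factors, this includes the original tuning. The expected number of samples is $O(T\ell)$.

The *data dropping variant* replaces (1) by discarding $\lceil\ell^2\rceil$ transitions and evaluating $U$ at the next one.

## 5 Assumptions

Fix $B\ge1$, $0<\delta\le1/2$, $0<\mu\le1/(32B^2)$ and a sufficiently large constant $G$. An *instance* consists of a CMDP, a policy class with initial point $\theta_0$, and an initialized network that together satisfy the following.

**Assumption 1 (Mixing and Slater).** Every policy has mixing time at most $G$. Some $\theta\in\Theta$ has $J_c(\theta)\ge\delta$.

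**Assumption 2 (Policy).** The score is $G$-Lipschitz on $\mathbb R^d$. On $\Theta$, it is bounded by $G$ and $F(\theta)\succeq\mu I$. For $\theta\in\Theta$, $\lambda\in[0,2/\delta]$ and $\omega^*=F^{-1}\nabla(J_r+\lambda J_c)$,
$$\mathbb E_{\pi^*}\big(\omega^{*\top}\nabla\log\pi_\theta-A_r^\theta-\lambda A_c^\theta\big)^2\le\epsilon_{\rm bias},$$
where $\mathbb E_{\pi^*}$ is the stationary expectation under $\pi^*$. The potential $\Phi(\theta)=\mathbb E_{\pi^*}\log(\pi^*/\pi_\theta)$ satisfies $\Phi(\theta_0)\le G$ and is not increased by $\mathcal P_\Theta$.

The last condition is used only when an update leaves $\Theta$.

**Assumption 3 (Critic).** We have $\|\psi\|\le G$, and
$$|f(s;x)-\psi(s)^\top x|\le\varepsilon_m:=\ell^GT^{-1/2}\qquad\text{for }\|x\|\le\ell .$$
For $\theta\in\Theta$ and $x$ in the span of the features,
$$x^\top\mathbb E_\theta[\psi(s)(\psi(s)-\psi(s'))^\top]x\ge\mu\|x\|^2 .$$
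The unprojected fixed point $(J_g(\theta),x_g^*(\theta))$ of the linearized critic satisfies $\|x_g^*\|\le B$ and $\mathrm{Var}_{d^\theta}(\psi^\top x_g^*-V_g^\theta)\le\epsilon_{\rm app}$.

The value of $\varepsilon_m$ corresponds to the width $m=\Theta(T)$ chosen by Satheesh et al. The spectral and approximation conditions follow Xu et al. (2025).

For a given tuning, $\mathrm{Err}^*$ denotes the supremum of $\mathrm{Err}$ over instances with $\epsilon_{\rm bias}=\epsilon_{\rm app}=0$.

## 6 Theoretical Analysis

We first describe the hard instances. We then bound the critic's bias from both sides, bound the error of the outer loop, and combine the results.

### 6.1 Hard Instances

Let $\mathcal S=\mathcal A=\{-1,1\}$. For $|\chi|\le1/2$, $0\le\epsilon\le1/8$ and $0<\varsigma\le1$, set
$$P(s'|s,a)=\frac{1+\chi as'}2,\qquad r(s,a)=\varsigma\Big(\frac12+\frac s4-r_1a\Big),\qquad c(s,a)=a,$$
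where $r_1=\chi/4+\epsilon$. The policies are
$$\pi_\theta(a|s)=\frac{1+au}2,\qquad u=\theta v,\qquad v=\sqrt{(1-e^{-\theta^2})/\theta^2},$$
with $v=1$ at $\theta=0$. We take $\Theta=[-\theta_-,1]$ with $0\le\theta_-\le1$, and $\mathcal P_\Theta$ is clipping. On $\Theta$, we have $0.79\le v\le1$ and $\pi_\theta\ge1/10$.

Every policy has $J_r=\varsigma(1/2-\epsilon J_c)$. Hence $\pi^*=\pi_0$ and
$$\mathrm{Gap}=\varsigma\epsilon\,\mathrm{av}[u],\qquad\mathrm{Vio}=-\mathrm{av}[u].$$
Direct computation gives the score $(a-u)/v$, the Fisher information $(1-u^2)/v^2\ge e^{-1}$, and $\Phi=\theta^2/2$. Up to constants, $V_r=\varsigma s/4$ and $V_c=0$. The advantages $A_r=-\varsigma\epsilon(a-u)$ and $A_c=a-u$ are multiples of the score. So Assumptions 1 and 2 hold with $\epsilon_{\rm bias}=0$ and Slater point $\theta=1$.

The critic has any width $m\ge T$, standard Gaussian weights $w_i$, signs $b_i$ and input $\phi s$:
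$$f(s;x)=m^{-1/2}\sum_ib_i\big[\tanh((w_i+x_i)\phi s)-\tanh(w_i\phi s)\big].$$
It is odd in $s$, and its linearization error is at most $\|x\|^2/\sqrt m$ for $\phi\in[0,1]$.

The number $\kappa=\|\psi(1)\|$ is continuous in $\phi$ and vanishes at $\phi=0$. At $\phi=1$, we have $\kappa^2=m^{-1}\sum_i\mathrm{sech}^4w_i>1/16$ except with exponentially small probability. Choose $\phi$ so that $\kappa=1/(4B)$.

Under $\pi_\theta$, the pairs $(a_t,s_{t+1})$ are i.i.d., and the mean state is $\bar s=\chi u$. The features span a line, on which the spectral constant is $\kappa^2(1-\bar s^2)\ge\mu$. Also $\|x_r^*\|=\varsigma B$ and $x_c^*=0$. So Assumption 3 holds with $\epsilon_{\rm app}=0$.

### 6.2 Neural Critic Analysis

**Lemma 1 (Critic Upper Bounds).** On any instance, the final error $e_H$ of the linearized critic satisfies:

- (a) $\mathbb E\|e_H\|^2\lesssim\gamma\ell$.
- (b) If $R\ge2B$, then $\|\mathbb Ee_H\|\lesssim\gamma\ell^2$.
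- (c) If also $\gamma+M^{-1}+\gamma^2M\le T^{-\nu}$ for a fixed $\nu>0$, then $\|\mathbb Ee_H\|\lesssim\gamma\ell^2/M$.

The neural and linearized iterates differ by $O(\varepsilon_m)$ in root mean square.

On a hard instance, the linearized reward critic is $s\mapsto q_hs$, where $q_h=\psi(1)^\top x_h$. Its target is $q=\varsigma/4$. The next lemma shows that each bound above is attained up to a factor $T^{o(1)}$.

**Lemma 2 (Critic Bias Lower Bounds).** The following hold uniformly in $\theta$, $\epsilon$ and the starting state.

- (a) *Boundary.* If $R=B$, $|\chi|\le\ell^{-4}$ and $\varsigma=1$, then $\frac14-\mathbb Eq_H\gtrsim\sqrt\gamma$.
- (b) *Clipping.* If $\gamma^2M\ge\ell^3$, $|\chi|\le\ell^{-4}$ and $\varsigma=1$, then $\frac14-\mathbb Eq_H\gtrsim\gamma/R^2$.
- (c) *Truncation.* If $\gamma^2M\le\ell^3$, $\chi=\frac12$ and $\varsigma=T^{-\nu}$ for a fixed $\nu>0$, then $\mathbb Eq_H-\frac\varsigma4\gtrsim\varsigma\gamma/M$.

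*Proof (Sketch).* In (a), the projection removes all fluctuations above the target. In (b), large increments are almost symmetric, so more mass is clipped at the nearer wall. In (c), each block starts in a state correlated with the current iterate. Appendix B proves both lemmas.

### 6.3 Primal-Dual Error

**Theorem 3 (Outer Loop Lower Bound).** Every admissible tuning satisfies
$$\mathrm{Err}^*\gtrsim\alpha\gamma\qquad\text{and}\qquad\mathrm{Err}^*\gtrsim\ell^{-4}K^{-1/2}.$$

*Proof (Sketch).* A small step size causes a long transient. If the step sizes are very unequal, noise in the faster variable causes a loss. Otherwise the iterates circle the saddle point and lose order $\min(\alpha,\beta)$ per step. See Appendix D.1.

### 6.4 Global Convergence

**Theorem 4 (Exact Exponents).** The infimum of $\mathrm{Err}^*$ is

- (a) $T^{-1/4+o(1)}$ over admissible tunings with $R=B$;
- (b) $T^{-1/3+o(1)}$ over admissible tunings with $T_{\max}=T$;
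- (c) $T^{-3/7+o(1)}$ over all admissible tunings.

In contrast, (d) the data dropping variant attains $\mathrm{Err}^*\le T^{-1/2+o(1)}$ with $O(T)$ samples. All four upper bounds hold on every instance after adding $O(\sqrt{\epsilon_{\rm bias}}+\sqrt{\epsilon_{\rm app}})$.

*Proof (Sketch).* We choose $\epsilon$ so that the critic's bias reverses the ranking of the two actions. The best error is then governed by $K^{-1/2}$ plus the bias, which is $H^{-1/2}$, $H^{-1}$ and $H^{-3}$ in cases (a), (b) and (c). See Appendices D.2 and D.3.

## 7 Conclusion

If the critic's target is only known to lie in the projection ball, no sharper analysis can improve the exponent $1/4$. Doubling the radius and retuning improves it to $3/7$, and no admissible tuning does better. Reaching $1/2$ requires a change to the algorithm, such as a second MLMC layer or a return to data dropping.

## Appendix A. Preliminary Results for MLMC Estimation

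A bar denotes a stationary mean. We write $\mathbb E_h$ and $\mathbb E_k$ for expectations given the past before block $h$ and before epoch $k$.

Put $H_0=H-\lfloor c_0\ell/(2\gamma)\rfloor$, and call $h\ge H_0$ *late*. We choose $c_0$ so that each contraction below gains a factor $T^{-20}$ both before and after $H_0$. Terms of size $O(T^{-15})$ are called *negligible*. We omit them, since they are smaller than every quantity with which they are compared.

**Lemma A.1.** Let $\|U\|\le1$, and start a block at $s$. Then $\mathbb E\,\mathsf M[U]=\bar U+\tilde U(s)/M$, where $\|\tilde U\|\lesssim1$ and $\tilde U$ has stationary mean zero. Moreover,
$$\mathbb E\|\mathsf M[U]\|^2\lesssim\ell,\qquad\mathbb E\|\mathsf M[U]\|^p\lesssim M^{p/2-1}\quad(p>2).$$

*Proof.* The levels telescope to $M^{-1}\sum_{t<M}\mathbb EU(z_t)$. So $\tilde U(s)=\sum_{t<M}(\mathbb E[U(z_t)\mid s]-\bar U)$, which is centered, and is bounded by geometric mixing.

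By the Poisson equation, a centered sum of $n$ terms is a martingale with bounded increments plus a bounded remainder. Its $p$-th moment is therefore $O(n^{p/2})$. Multiply by the level probability $1/(2n)$ and sum over levels. ∎

**Lemma A.2.** Let $X$ be the final value of a martingale started at zero. Suppose that $\lfloor1/\gamma\rfloor$ of its increments each have absolute value $\gtrsim\gamma$ with probability $\gtrsim1$. Then $\mathbb E|X|\gtrsim\sqrt\gamma$.

*Proof.* The expected fraction of these increments that are large is $\gtrsim1$. So with probability $\gtrsim1$ a constant fraction are large, and the square function $S$ is $\gtrsim\sqrt\gamma$. Apply the inequality $y\,\mathbb P(S>y)\le3\mathbb E|X|$ (Burkholder, 1973). ∎

We verify the hypothesis through the last action or last state of a block. In a hard instance, each value of that draw has conditional probability at least $1/10$. If the draw enters an increment with coefficient $b$, the increment has absolute value at least $|b|$ with probability at least $1/10$.

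## Appendix B. Neural Critic Analysis

### B.1 Upper Bounds

Consider the recursion
$$\xi_{h+1}=\Pi_{\mathcal C}(\xi_h+\gamma G_h),\qquad G_h=\mathsf M_h[b-A\xi_h],\qquad\xi_0=0\in\mathcal C.$$
Here $A(z)$ and $b(z)$ are bounded, and $\xi^\top\bar A\xi\ge\mu'\|\xi\|^2$ for a constant $\mu'>0$. The closed convex set $\mathcal C$ contains the ball of radius $\Delta\ge0$ around $\xi^*=\bar A^{-1}\bar b$. Put $e_h=\xi_h-\xi^*$. Let $D_{h+1}=\xi_h+\gamma G_h-\xi_{h+1}$ be the displacement removed by the projection.

**Lemma B.1.** The following hold with constants independent of $\mathcal C$.

1. $\mathbb E\|e_h\|^2\lesssim\gamma\ell$ for late $h$.
2. $\langle D_h,e_h\rangle\ge\Delta\|D_h\|$, and $\sum_{h>H_0}\mathbb E\langle D_h,e_h\rangle\lesssim\gamma\ell^2$.
3. $\|\mathbb Ee_H\|\lesssim\gamma\ell^2/M+\sum_{h>H_0}\mathbb E\|D_h\|$.
4. Suppose $\gamma\le T^{-\nu}$ and $\gamma^2M\le\ell^3$. Put $\Upsilon=\gamma\ell+M^{-1}+\gamma^2M$. For fixed $p\ge4$ and $h>H_0$, we have $\mathbb E\|D_h\|\lesssim\Delta^{1-p}(\Upsilon^{p/2-1}+T^{-20})$.

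*Proof.* The vector $D_h$ is normal to $\mathcal C$ at $\xi_h$. Testing it against $\xi^*+\Delta D_h/\|D_h\|$ gives the first claim of part 2.

Let $s_h$ be the first state of block $h$. By Lemma A.1,
$$\mathbb E_hG_h=-\bar Ae_h+M^{-1}\big(\tilde g(s_h)-\tilde A(s_h)e_h\big),\tag{5}$$
where $\tilde g$ and $\tilde A$ are bounded and centered. Also $\mathbb E_h\|G_h\|^2\lesssim\ell(1+\|e_h\|^2)$. Squaring $e_{h+1}+D_{h+1}=e_h+\gamma G_h$ gives
$$\mathbb E_h\big[\|e_{h+1}\|^2+2\langle D_{h+1},e_{h+1}\rangle\big]\le(1-\gamma\mu')\|e_h\|^2+\frac{2\gamma}M\langle e_h,\tilde g(s_h)\rangle+C\gamma^2\ell.\tag{6}$$
Hence $\mathbb E\|e_h\|^2\lesssim1$ and $\mathbb E\|e_{h+1}-e_h\|\lesssim\gamma\sqrt\ell$ for all $h$.

Take $n=\lceil C\ell\rceil$. Block lengths are independent of the chain. So given the past before block $h-n$, the law of $s_h$ is within $T^{-20}$ of stationarity. Replacing $e_h$ by $e_{h-n}$ yields, for $h\ge n$,
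$$|\mathbb E\langle e_h,\tilde g(s_h)\rangle|+\|\mathbb E[\tilde g(s_h)-\tilde A(s_h)e_h]\|\lesssim\gamma\ell^{3/2}.\tag{7}$$
Since $M\ge\ell$, the last two terms of (6) have expectation $O(\gamma^2\ell)$. Iterating (6) proves part 1. Summing it over the $O(\ell/\gamma)$ late steps proves part 2. For part 3, iterate the mean recursion from $H_0$, using (5), (7) and $\|I-\gamma\bar A\|\le1-\gamma\mu'/2$.

For part 4, use
$$\|e+y\|^p\le\|e\|^p+p\|e\|^{p-2}\langle e,y\rangle+C\big(\|e\|^{p-2}\|y\|^2+\|y\|^p\big).$$
Lemma A.1 gives $\mathbb E_h\|\gamma G_h\|^p\lesssim\gamma^2(\gamma^2M)^{p/2-1}(1+\|e_h\|^p)$, and this coefficient is $o(\gamma)$. By (5) and Young's inequality,
$$\mathbb E_h\|e_h+\gamma G_h\|^p\le(1-\gamma\mu')\|e_h\|^p+C\gamma\Upsilon^{p/2-1}.$$
Iterate, using $\|e_{h+1}\|\le\|e_h+\gamma G_h\|$. Finally, $\|D_{h+1}\|\le\|e_h+\gamma G_h\|$, and $D_{h+1}=0$ unless the right side exceeds $\Delta$. ∎

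**Proof of Lemma 1.** The iterates $x_h$ stay in the span of the features. On this span, the linearized critic has the form above with $\xi=(\eta,x)$, $\Delta=R-B$ and
$$\bar A=\begin{pmatrix}c_\gamma&0\\\bar\psi&\mathbb E[\psi(s)(\psi(s)-\psi(s'))^\top]\end{pmatrix}.$$
For large $c_\gamma$ we can take $\mu'=\mu/2$. Part 1 of Lemma B.1 gives (a), and parts 2 and 3 give (b). Parts 3 and 4 with $p$ large give (c).

Now run the neural and linearized critics on the same blocks, and let $e'_h$ be their difference. Their update directions differ by $\mathsf M_h[-Ae'_h+U_h]$, where $\|U_h\|\lesssim\varepsilon_m$. Nonexpansiveness, Lemma A.1 and Young's inequality give
$$\mathbb E_h\|e'_{h+1}\|^2\le(1-\gamma\mu')\|e'_h\|^2+C\gamma\varepsilon_m^2 .$$
Since $e_0'=0$, the last claim follows. ∎

### B.2 Proof of Lemma 2

Dividing the linearized iterates by $\varsigma$ reduces to $\varsigma=1$ with radius $R/\varsigma$. Put $W=\kappa R/\varsigma$, $\gamma'=\kappa^2\gamma$, $y_h=\frac14-q_h$ and $\tilde\eta_h=\eta_h-J_r$. In this subsection, $G_h$ and $D_h$ refer to the scalar recursion
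$$q_{h+1}=q_h+\gamma'G_h-D_{h+1}\in[-W,W],\qquad G_h=\mathsf M_h[U],$$
$$U(z)=\tfrac14-q_h+s\big(\tfrac12-\eta_h-r_1a+q_hs'\big).$$
We have $\mathbb E[U\mid s]=-\tilde\eta_hs+y_h(1-\bar ss)$, and the chain is stationary after one step. Therefore
$$\mathbb E_hG_h=(1-\bar s^2)y_h-\mathcal R_h,\qquad\mathcal R_h=\bar s\tilde\eta_h+M^{-1}(s_h-\bar s)(\tilde\eta_h+\bar sy_h).$$
Let $N_h=G_h-\mathbb E_hG_h$ and $w_h=(1-\gamma'(1-\bar s^2))^{H-1-h}$. Up to a negligible term,
$$y_H=\sum_{h=H_0}^{H-1}w_h\big(-\gamma'N_h+\gamma'\mathcal R_h+D_{h+1}\big),\qquad\sum_{h=H_0}^{H-1} w_h\asymp1/\gamma.\tag{8}$$
For $h\ge1$ we have $\mathbb Es_h=\bar s$, so $\mathbb E\tilde\eta_{h+1}=(1-c_\gamma\gamma)\mathbb E\tilde\eta_h$. Thus $\mathbb E\tilde\eta_h$ is negligible for late $h$, and
$$\mathbb E\mathcal R_h=M^{-1}\big[\mathrm{Cov}(s_h,\eta_h)-\bar s\,\mathrm{Cov}(s_h,q_h)\big].\tag{9}$$

**Part (a).** Here $W=1/4$, so $y_H\ge0$. Let $X=-\gamma'\sum w_hN_h$. By (8),
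$$y_H\ge X_+-\gamma'\sum w_h|\mathcal R_h|-\sum(D_{h+1})_- .$$
By part 1 of Lemma B.1, the middle term has mean $O((|\chi|+M^{-1})\sqrt{\gamma\ell})=o(\sqrt\gamma)$. A negative displacement leaves $q=-1/4$, at constant distance from the target. So by part 2, the last sum has mean $O(\gamma\ell^2)=o(\sqrt\gamma)$.

The last state of block $h$ enters $N_h$ with coefficient $\pm q_h$, and $q_h\ge1/8$ with probability $1-o(1)$. Lemma A.2 gives $\mathbb EX_+=\frac12\mathbb E|X|\gtrsim\sqrt\gamma$.

**Part (b).** By (9), the terms $\mathcal R_h$ contribute $O(1/M)=o(\gamma/R^2)$ to $\mathbb Ey_H$. It remains to bound the displacements from below.

Let $\Psi$ be the convex $C^1$ function that vanishes on $[-W+\ell^{-4},\infty)$, has slope $-1$ on $(-\infty,-W]$, and is quadratic in between. With $\tilde q=q_h+\gamma'G_h$,
$$D_{h+1}=\Gamma_h+\Psi(q_{h+1})-\Psi(q_h),\qquad\Gamma_h=(\tilde q-W)_+-\Psi(\tilde q)+\Psi(q_h).$$
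Call step $h$ *good* if $\|e_h\|\le1/8$. At a good step, $q_h\ge1/8$ and $\Psi(q_h)=0$. For late $h$,
$$\mathbb E\big[(1+\|e_h\|^2)\mathbf 1\{\text{not good}\}\big]\lesssim\gamma\ell.\tag{10}$$
Hence $0\le\mathbb E\Psi(q_h)\lesssim\gamma\ell^{-3}$. The weights $w_h$ increase to one. By summation by parts, the differences of $\Psi$ contribute at least $-C\gamma\ell^{-3}$ to $\mathbb Ey_H$.

*Steps that are not good.* We have $-1\le\Psi'\le0$ and $\Psi''\le\ell^4$. Also $\Psi'(q_h)\ne0$ only if $y_h>0$. Taylor's formula gives
$$\mathbb E_h\Gamma_h\ge-\gamma'|\mathcal R_h|-C\gamma^2\ell^5(1+\|e_h\|^2)\ge-C\gamma\ell^{-4}(1+\|e_h\|^2).$$
By (10), these steps also contribute at least $-C\gamma\ell^{-3}$ in total.

*Good steps.* For a block of length $2n$, define
$$S=\sum_{t=n+1}^{2n-1}U(z_t)-\sum_{t=1}^{n-1}U(z_t),$$
and put $S=0$ for a block of length one. By (1), $|G_h-S|\le C$. The two sums are the same function of disjoint sets of the i.i.d. pairs $(a_t,s_{t+1})$. So $S$ is symmetric.

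Use $\Psi(q)\le(\ell^{-4}-W-q)_+$, and replace $-S$ by $S$ in this term. This gives
$$\mathbb E_h\Gamma_h\ge\mathbb E_h\big[(\gamma'S-W+q_h-C\gamma)_+-(\gamma'S-W-q_h+\ell^{-4}+C\gamma)_+\big]\ge\tfrac18\,\mathbb P_h(\gamma'S\ge2W).$$

Condition on a level with $n\ge2$. The summands are bounded and 1-dependent, so $\mathbb ES^4\lesssim n^2$. In the orthogonal (Hoeffding) decomposition of $S$, each summand contributes its own two-pair component
$$\pm(s_t-\bar s)\big(q_h(s_{t+1}-\bar s)-r_1(a_t-u)\big).$$
This has variance $\gtrsim1$, so $\mathbb ES^2\gtrsim n$. By symmetry and the Paley–Zygmund inequality, $S\gtrsim\sqrt n$ with probability $\gtrsim1$.

Choose a level with $n\asymp R^2/\gamma^2$ and a large enough implied constant. It is not truncated, because $M\ge\ell^3/\gamma^2$, and it has probability $1/(2n)$. Hence $\mathbb E_h\Gamma_h\gtrsim\gamma^2/R^2$ at good steps. These steps contribute $\gtrsim\gamma/R^2$ to $\mathbb Ey_H$, which dominates $\gamma\ell^{-3}$ since $R\le\ell$.

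**Part (c).** After rescaling, $\Delta\gtrsim T^\nu$. We claim that $\sum_{h>H_0}\mathbb E|D_h|=o(\gamma/M)$. If $M\le T^{\nu/2}$, this follows from part 2 of Lemma B.1. Otherwise $\gamma\le T^{-\nu/5}$, and it follows from part 4 with $p$ large.

Let $(s,a,s_h)$ be the last transition of block $h-1$. The pair $(a,s_h)$ is independent of all earlier draws, and $\mathrm{Cov}(s_h,a)=\chi(1-u^2)$. This pair enters $\eta_h$ through $-c_\gamma\gamma r_1a$. It enters $q_h+D_h$ through $\gamma's(q_{h-1}s_h-r_1a)$. For $h>H_0$, we have $\mathbb E|q_{h-1}-\frac14|=o(1)$, and therefore
$$\mathrm{Cov}(s_h,\eta_h)=-c_\gamma\gamma r_1\chi(1-u^2),$$
$$\mathrm{Cov}(s_h,q_h)=\gamma'\bar s\big[\tfrac14(1-\bar s^2)-r_1\chi(1-u^2)\big]+o(\gamma).$$
Here $\frac18\le r_1\le\frac14$, so the bracket is at least $\frac1{16}$. By (9), $-\mathbb E\mathcal R_h\gtrsim\gamma/M$. Now (8) gives $-\mathbb Ey_H\gtrsim\gamma/M$. Multiplying by $\varsigma$ completes the proof. ∎

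## Appendix C. NPG Analysis

On a hard instance, write the final neural critics as $f_g(s)=\hat q_gs$. Let $u_k,v_k$ be the values of $u,v$ at $\theta_k$.

**Lemma C.1.** Up to negligible terms, $\mathbb E_k\eta_c^k=u_k$ and
$$\mathbb E_k\omega_k=v_k\Big[\lambda_k(1+\chi\mathbb E_k\hat q_c)-\varsigma\epsilon+\chi\big(\mathbb E_k\hat q_r-\tfrac\varsigma4\big)\Big].\tag{11}$$
If $\chi=0$ or $\gamma\ge T^{-1/2}$, both conditional variances are at most $\sigma^2:=C\gamma\ell$. If $\chi=0$ and $\varsigma=1$, there is a constant $c_1>0$ such that, for $X\in\{\omega_k,-\eta_c^k\}$,
$$\mathbb E_k|X-\mathbb E_kX|\gtrsim\sqrt\gamma,\qquad\mathbb E_k\min(1,X_+)\ge c_1\sqrt\gamma-(\mathbb E_kX)_- .\tag{12}$$

*Proof.* Let $g_1$ be the coefficient of $a$ in $g$. Given any current state, the function inside (3) has mean $F(\theta_k)\big(v_k(g_1+\chi\hat q_g)-\omega_{g,h}\big)$. Similarly, $c-\eta_h$ has mean $u_k-\eta_h$. Both recursions are thus contractions driven by martingale differences. This gives the means. Lemmas A.1 and 1 give the variances.

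The last action of a block enters the update of $\eta_c$ with coefficient $c_\gamma\gamma$. The last state enters the update of $\omega_r+\lambda_k\omega_c$ with coefficient $\gamma(\hat q_r+\lambda_k\hat q_c)(a-u_k)/v_k$. By Lemma 1, this has absolute value $\gtrsim\gamma$ with probability $1-o(1)$. Lemma A.2 gives the first claim in (12).

The second follows because $y\mapsto\min(1,y_+)$ is nondecreasing, 1-Lipschitz and at least $y_+-y^2$, while $\sigma^2=o(\sqrt\gamma)$. ∎

**Lemma C.2.** Let $\Theta=[0,1]$ and $\theta_0=1$, and suppose $\omega_k$ has conditional variance at most $\sigma^2$. If $\mathbb E_k\omega_k\ge\underline\omega_k$ for a predictable sequence $\underline\omega_k$, then
$$\mathrm{av}[(1-\theta)\underline\omega]\le\tfrac\alpha2\big(\mathrm{av}[\underline\omega^2]+\sigma^2\big).$$

*Proof.* We have $0\le1-\theta_{k+1}\le|1-\theta_k-\alpha\underline\omega_k-\alpha(\omega_k-\mathbb E_k\omega_k)|$. Square, take expectations and sum. ∎

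## Appendix D. CMDP Analysis

### D.1 Proof of Theorem 3

We use hard instances with $\chi=0$ and $\varsigma=1$. Then $\mathbb E_k\omega_k=v_k(\lambda_k-\epsilon)$.

For the first bound, take $\Theta=[0,1]$, $\theta_0=1$ and $\epsilon=c_1\sqrt\gamma/2$. Since $\theta_{k+1}\ge\alpha\min(1,(\omega_k)_+)$, (12) gives $\mathrm{av}[\theta]\gtrsim\alpha\sqrt\gamma$. So $\mathrm{Gap}\gtrsim\alpha\gamma$.

For the second bound, we may therefore assume
$$\alpha\gamma\le\ell^{-4}K^{-1/2}.\tag{13}$$
There are four cases. In each, we assume that the earlier ones do not apply.

**Case 1: $\alpha\le\ell K^{-1/2}$.** Take $\Theta=[0,1]$, $\theta_0=1$ and $\epsilon=1/8$. Then $\theta_k\ge0$ and $\mathbb E\theta_k\ge1-Ck\alpha$. Hence $\mathrm{Gap}\gtrsim\min\{1,1/(\alpha K)\}\ge\ell^{-1}K^{-1/2}$.

**Case 2: $\beta\le\ell K^{-1/2}$.** Take $\theta_-=\ell^{-2}K^{-1/2}$, $\theta_0=-\theta_-$ and $\epsilon=1/8$. Put $\vartheta_k=\theta_k+\theta_-\in[0,2]$.

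Since $u_k\ge-\theta_-$, we have $\mathbb E_k\lambda_{k+1}^2\le(\lambda_k+\beta\theta_-)^2+\beta^2\sigma^2$. By induction,
$$(\mathbb E\lambda_k^2)^{1/2}\le k\beta\theta_-+\beta\sigma\sqrt k=o(1).$$
Summing $\lambda_{k+1}^2\le(\lambda_k-\beta\eta_c^k)^2$ gives $\mathrm{av}[\lambda u]\le\frac\beta2\mathrm{av}[\eta_c^2]$. As $u=v(\vartheta-\theta_-)$,
$$\tfrac34\mathrm{av}[\lambda\vartheta]\le\theta_-\,\mathrm{av}[\lambda]+\tfrac\beta2\mathrm{av}[\eta_c^2],\qquad\mathrm{av}[\eta_c^2]\le\sigma^2+\mathrm{av}[\vartheta]+\theta_-.$$

The projection inequality gives $\vartheta_{k+1}^2-\vartheta_k^2\le2\alpha\omega_k\vartheta_{k+1}$. Since $\vartheta_{k+1}$ is an $\alpha$-Lipschitz function of $\omega_k$, their conditional covariance is at most $\alpha\sigma^2$. Sum over $k\le K-2$, using $\vartheta_0=0$ and $\lambda_k\le\lambda_{k+1}+\beta|\eta_c^k|$:
$$\tfrac34\epsilon\,\mathrm{av}[\vartheta]\le\mathrm{av}[\lambda\vartheta]+\beta\big(\mathrm{av}[\vartheta]+\mathrm{av}[\eta_c^2]\big)+\alpha\sigma^2 .$$
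By (13) and $\gamma\le\ell^{-11}$, we have $(\alpha+\beta)\sigma^2=o(\theta_-)$. The three displays give $\mathrm{av}[\vartheta]=o(\theta_-)$. Hence $\mathrm{Vio}\ge\theta_-/2$.

**Case 3: $\alpha\le\beta\gamma\ell^5$.** Here $\alpha=o(\beta\sqrt\gamma)$, and $K\ge2$ because Case 1 fails. Take $\Theta=[0,1]$, $\theta_0=1$ and $\epsilon=c_1\beta\sqrt\gamma/8$. By (12),
$$\mathbb E_k\min(\lambda_{k+1},\beta)\ge\beta(c_1\sqrt\gamma-\theta_k).$$
Apply Lemma C.2 with $\underline\omega_k=\frac34\min(\lambda_k,\beta)-\epsilon$. It gives
$$\tfrac34\beta\big(\tfrac12c_1\sqrt\gamma-2\,\mathrm{av}[\theta]\big)\le\tfrac34\mathrm{av}[(1-\theta)\min(\lambda,\beta)]\le\epsilon+\alpha.$$
So $\mathrm{av}[\theta]\gtrsim\sqrt\gamma$, and $\mathrm{Gap}\gtrsim\beta\gamma\ge\alpha\ell^{-5}\ge\ell^{-4}K^{-1/2}$.

**Case 4: the remaining tunings.** By (13) and the failure of Cases 1–3,
$$\min(\alpha,\beta)\ge\ell K^{-1/2},\qquad\gamma\max(\alpha,\beta)\le\ell^{-5}\min(\alpha,\beta).$$
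Define
$$n_1=\sqrt{\frac{\max(\alpha,\beta)}\alpha},\quad n_2=\sqrt{\frac{\max(\alpha,\beta)}\beta},\quad N=\max(n_1,n_2),\quad t=\sqrt{\alpha\beta},\quad\Sigma^2=N^2\gamma\ell.$$
Then $tN\le\ell^{-1}$, $\Sigma^2\le\ell^{-4}$ and $N/K=o(t^2)$.

Take $\varrho=1/100$, $\epsilon=\varrho/n_2$, $\Theta=[-1,1]$ and $\theta_0=0$. The point
$$Z_k=(X_k,Y_k)=\big(n_1\theta_k,\;n_2(\lambda_k-\epsilon)\big)$$
starts at $(0,-\varrho)$ and stays in a rectangle of diameter $O(N)$. The bottom side is $Y=-\varrho$. The other three sides are at distance at least one from the origin.

The next point $Z_{k+1}$ is the projection onto this rectangle of $Z_k'+\Xi_k$, where
$$Z_k'=Z_k+tv_k(Y_k,-X_k).$$
By Lemma C.1, the noise $\Xi_k$ is conditionally centered, with $\mathbb E_k|\Xi_k|^2\lesssim t^2\Sigma^2$ and $\mathbb E_k|\Xi_k|\gtrsim t\Sigma/\sqrt\ell$. Note that $|Z_k'|^2=(1+t^2v_k^2)|Z_k|^2$.

*Step 1: the iterates stay away from the saddle point.* Let $\varphi(Z)=\sqrt{|Z|^2+\ell^{-6}}$. Compose $\varphi$ with a fixed smooth nondecreasing function that is the identity below $\varrho/2$ and constant above $\varrho$. Call the result $\Lambda$.

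The Hessian of $\Lambda-\varphi$ is bounded uniformly in $T$. The projection does not change $\Lambda$, and $\Lambda(Z_0)$ is its maximum. We have
$$\mathbb E_k\Lambda(Z_{k+1})-\Lambda(Z_k)\ge\big[\Lambda(Z_k')-\Lambda(Z_k)\big]+\big[\mathbb E_k\varphi(Z_k'+\Xi_k)-\varphi(Z_k')\big]-Ct^2\Sigma^2,$$
and both brackets are nonnegative.

- If $\ell^{-3}<|Z_k|\le\varrho/4$, the first bracket is $\gtrsim t^2\ell^{-3}\ge\ell t^2\Sigma^2$.
- If $|Z_k|\le\ell^{-3}$, use that $\varphi$ is convex, with Hessian $\gtrsim\ell^3I$ on the disc of radius $3\ell^{-3}$. By Paley–Zygmund, $|\Xi_k|\gtrsim t\Sigma/\sqrt\ell$ with probability $\gtrsim1/\ell$. Since $t\Sigma\le\ell^{-3}$, the second bracket is $\gtrsim\ell t^2\Sigma^2$.

Summing over $k$ gives $\mathrm{av}[\mathbf 1\{|Z|\le\varrho/4\}]\lesssim1/\ell$. Thus
$$\mathrm{av}[|Z|]\ge\varrho/5.\tag{14}$$

*Step 2: the sides absorb the outward drift.* Let $P_0$ be the average expected displacement at the bottom side. Let $P_1$ be the sum of those at the other three sides. Telescoping $|Z_k|^2$ gives
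$$\varrho P_0+P_1\le\tfrac12t^2\big(\mathrm{av}[|Z|^2]+o(1)\big).\tag{15}$$
By Jensen's inequality, $\mathbb E_k|Z_k'+\Xi_k|\ge|Z_k'|\ge(1+t^2/4)|Z_k|$. Telescoping $|Z_k|$ and using (14) gives
$$P_0+P_1\ge t^2\big(\varrho/20-o(1)\big).\tag{16}$$

*Step 3: the orbit has radius $O(\varrho)$.* Before projection, $X_kY_k$ has conditional mean increment $tv_k(Y_k^2-X_k^2)+O(t^2(1+|Z_k|^2))$. A displacement $D$ changes this product by $O(N|D|+|D|^2)$, and $|D|$ is at most the length of the step. Telescoping, with (15) and $tN=o(1)$, gives
$$\mathrm{av}[v(Y^2-X^2)]=o\big(1+\mathrm{av}[|Z|^2]\big).\tag{17}$$
One of $n_1,n_2$ equals one, so one coordinate of $Z$ is bounded by a constant. Hence (17) implies $\mathrm{av}[|Z|^2]=O(1)$, and then $P_0+P_1=O(t^2)$.

For any smooth compactly supported $\zeta$, telescoping $\zeta(Z_k)$ now gives
$$\mathrm{av}[v\,(Y,-X)\cdot\nabla\zeta(Z)]=o(1).$$
Take any sequence of tunings in this case with $T\to\infty$. The measures $E\mapsto\mathrm{av}[v\mathbf 1\{Z\in E\}]$ are tight. By the last display, every limit point is rotation invariant. It is also supported on $Y\ge-\varrho$, and hence on the disc of radius $\varrho$.

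So the bounded coordinate has $v$-weighted mean square at most $\varrho^2+o(1)$. By (17), so does the other coordinate. Since $v\ge3/4$, we obtain $\mathrm{av}[|Z|^2]\le3\varrho^2+o(1)$. The sequence was arbitrary, so this bound is uniform over tunings.

*Step 4: the loss.* By (15) and (16),
$$P_0-P_1\ge t^2\big(\varrho/20-3\varrho^2-o(1)\big)\gtrsim t^2 .$$
Telescoping $Y_k$ gives $n_2\beta\,\mathrm{av}[u]\ge P_0-P_1-o(t^2)$. Therefore
$$\mathrm{Gap}=\frac\varrho{n_2}\mathrm{av}[u]\gtrsim\frac{t^2}{n_2^2\beta}=\min(\alpha,\beta)\ge K^{-1/2}.\qquad∎$$

### D.2 Lower Bounds in Theorem 4

We first convert bias into loss. Take $\Theta=[0,1]$ and $\theta_0=1$, and choose $\chi=-\ell^{-4}$ in parts (a) and (b) of Lemma 2. Each part of that lemma then gives $\chi(\mathbb Eq_H-\varsigma/4)\ge b$ for all $\theta$ and $\epsilon$, with respectively
$$b\asymp\ell^{-4}\sqrt\gamma,\qquad b\asymp\ell^{-6}\gamma,\qquad b\asymp T^{-\nu}\gamma/M .$$
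In every use below, $\gamma\ge T^{-1/2}$ and $\varepsilon_m=o(b)$.

Choose $\epsilon=b/(3\varsigma)$. By Lemma 1 and (11), $\mathbb E_k\omega_k\ge b/3$ in every epoch. If $\alpha\sigma^2\le b/6$, Lemma C.2 gives $\mathrm{av}[\theta]\ge1/2$, so $\mathrm{Gap}\gtrsim b$. Otherwise Theorem 3 gives $\mathrm{Err}^*\gtrsim\alpha\gamma\gtrsim b/\ell$. In both cases,
$$\mathrm{Err}^*\gtrsim b/\ell.\tag{18}$$

Admissibility gives $\gamma\ge1/H\ge K/T$. We now treat the three parts.

**(a)** If $K\le T^{1/2}$, use Theorem 3. Otherwise $\gamma\ge T^{-1/2}$, and Lemma 2(a) with (18) gives $\mathrm{Err}^*\gtrsim\ell^{-5}T^{-1/4}$.

**(b)** If $K\le T^{2/3}$, use Theorem 3. Otherwise $\gamma\ge T^{-1/3}$, and $\gamma^2M\ge\ell^3$ because $M>T/2$. Lemma 2(b) gives $\mathrm{Err}^*\gtrsim\ell^{-7}T^{-1/3}$.

**(c)** If $K\le T^{6/7}$, use Theorem 3. Otherwise $\gamma\ge T^{-1/7}$. If $\gamma^2M\ge\ell^3$, Lemma 2(b) gives $\mathrm{Err}^*\gtrsim\ell^{-7}T^{-1/7}$. If not, $\gamma/M\ge\gamma^3\ell^{-3}$. Lemma 2(c) then gives $\mathrm{Err}^*\gtrsim\ell^{-4}T^{-3/7-\nu}$ for every fixed $\nu\in(0,1/14)$. ∎

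### D.3 Upper Bounds in Theorem 4

Consider any instance, and let $b$ bound the bias $\|\mathbb Ee_H\|$ of both linearized critics.

Given the final critic $\xi$, recursion (3) has the form of Appendix B.1 without projection. By linearity, Lemma B.1 bounds its bias by $C(1+\|\xi\|)\gamma\ell^2/M$ and its second moment by $C(1+\|\xi\|)^2$. Its fixed point is
$$F^{-1}\mathbb E_\theta\big[(g(s,a)+f(s';x))\nabla\log\pi_\theta\big].$$
This is affine in the function $f$, and equals $F^{-1}\nabla J_g$ when $f-V_g^\theta$ is constant. By Lemma 1, $\omega_k$ and $\eta_c^k$ therefore have bounded conditional second moments and conditional bias $O(b')$, where
$$b'=b+\gamma\ell^2/M+\varepsilon_m+\sqrt{\epsilon_{\rm app}} .$$

Take $\alpha=\beta=K^{-1/2}$. The performance difference identity $J_g^{\pi^*}-J_g(\theta)=\mathbb E_{\pi^*}A_g^\theta$ and Assumption 2 give
$$J_r^*-J_r(\theta_k)-\lambda_kJ_c(\theta_k)\le\sqrt{\epsilon_{\rm bias}}-\nabla\Phi(\theta_k)^\top\omega_k^* .$$
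Also $\Phi(\theta_{k+1})\le\Phi(\theta_k)+\alpha\nabla\Phi(\theta_k)^\top\omega_k+G\alpha^2\|\omega_k\|^2/2$. Summing yields
$$\mathrm{Gap}-\mathrm{av}[\lambda J_c]\lesssim\sqrt{\epsilon_{\rm bias}}+b'+K^{-1/2}.$$
For $\lambda'\in[0,2/\delta]$, telescoping $(\lambda_k-\lambda')^2$ gives $\mathrm{av}[(\lambda-\lambda')J_c]\lesssim b'+K^{-1/2}$. Hence
$$\mathrm{Gap}+\lambda'\,\mathrm{Vio}\lesssim\sqrt{\epsilon_{\rm bias}}+b'+K^{-1/2}.\tag{19}$$
Taking $\lambda'=0$ bounds the gap.

If $\mathrm{Vio}>0$, mix the average occupancy measure with that of the Slater policy in the ratio $\delta:\mathrm{Vio}$. The mixture is feasible, so $\mathrm{Gap}\ge-\mathrm{Vio}/\delta$. Taking $\lambda'=2/\delta$ in (19) then bounds the violation.

Finally, take $\gamma=c_0\ell/H$ and the following parameters, suitably rounded. Here $\nu>0$ is arbitrarily small.

| Part | $R$ | $H$ | $K$ | $M$ | $b$, by Lemma 1 |
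|---|---|---|---|---|---|
| (a) | $B$ | $T^{1/2}$ | $T^{1/2}$ | $T$ | $\tilde O(T^{-1/4})$ |
| (b) | $2B$ | $T^{1/3}$ | $T^{2/3}$ | $T$ | $\tilde O(T^{-1/3})$ |
| (c) | $2B$ | $T^{1/7}$ | $T^{6/7}$ | $T^{2/7-2\nu}$ | $\tilde O(T^{-3/7+2\nu})$ |

For (d), the data dropping estimate is bounded, and its mean is within $O(T^{-20})$ of $\bar U$. So Lemma A.1 holds with $M^{-1}$ replaced by $T^{-20}$ in the mean and $M$ replaced by one in the moments. The proofs in Appendix B.1 apply with these replacements.

Take $R=2B$, $H=T^\nu$ and $K=T^{1-\nu}/\ell^2$. Parts 3 and 4 of Lemma B.1 make the biases of both linear recursions negligible. Then (19) gives the rate $\tilde O(T^{-(1-\nu)/2})$. ∎

## Appendix E. Limitations and Future Work

**Scope of the Lower Bounds.** They concern algorithm (1)–(4), with constant step sizes and a critic restarted in each epoch. They are not information-theoretic, as Theorem 4(d) shows. The hard instance depends on $T$ and the tuning, and its input scale depends on the initialization.

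**Critic Assumptions.** The upper bounds need the spectral condition in Assumption 3, which excludes nonzero constant functions from the linearized class. They also treat $\mu$, $B$ and the mixing time as constants. We do not determine the exponents for warm-started critics, action-value critics, or radii that grow polynomially in $T$.
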